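# Approximating Posterior Predictive Forecasts With a Swarm Whose Weights Never Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which forecasts a particle swarm filter can produce when its weights are chosen once, may be negative, and never respond to the data. For the stochastic volatility model, it can approximate every fading-memory function of bounded squared observations, uniformly in time, even if all parameters come from an arbitrarily small box. Consequently, fixed weights on exact filters run on clipped data reproduce any finite number of posterior predictive moments, with mean squared error $\epsilon$ at all times. The absolute sum of such weights must grow at least like $e^{c/\epsilon}$, so probability weights cannot do the job.

## 1. Introduction

### 1.1. Overview

The particle swarm filter of Brown (2020) draws parameter values once, runs a particle filter at each, and combines the forecasts with constant weights. If $m_\theta$ is the forecast under parameter $\theta$, it rests on the approximation

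$$\int m_\theta(y_{1:t})\,p(d\theta\mid y_{1:t})\;\approx\;\int m_\theta(y_{1:t})\,\nu(d\theta),\tag{1}$$

where $\nu$ is the prior or some other "working prior." Brown suggests that recovering the left side would require revising the weights after every observation. Is that so, or can a single $\nu$ make (1) accurate for all $t$?

This paper answers the question for the stochastic volatility model of Brown's experiment. No probability measure on a bounded region of persistence less than one, such as Brown's, can bring the error below a positive constant (Theorem 7). A signed measure of mass one can make it arbitrarily small (Theorem 5).

The positive answer follows from a more general fact (Theorem 4). The model has three parameters and the filters never communicate, yet their linear span is dense in the space of all fading-memory forecasting rules. The same swarm can therefore imitate the best volatility forecast, from past squares, of any stationary process with finite fourth moment.

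### 1.2. Related Work

Sequential Bayesian algorithms such as SMC$^2$ (Chopin et al., 2013) and nested particle filters (Crisan and Míguez, 2018) keep updating a distribution on the parameter space. Ohn (2026) bounds the predictive cost of tracking the posterior only approximately. The weights studied here do not approximate the posterior at all.

Constant weights are familiar in forecast combination. Granger and Ramanathan (1984) allow them to be negative, Geweke and Amisano (2011) contrast optimal pools with Bayesian averaging, and Zou et al. (2025) compare weight constraints. That work concerns the best combination of a given list of forecasts. I know of no earlier description of everything that combinations of a nonlinear model's filters can reach.

The closest theorems come from reservoir computing. Fading-memory rules can be approximated by linear systems with polynomial readouts (Boyd and Chua, 1985; Li et al., 2024). They can also be approximated by state-affine systems or echo state networks with linear readouts (Grigoryeva and Ortega, 2018a,b). These constructions obtain products of past inputs from a nonlinear readout or from connections among an increasing number of units. A swarm has neither. Its units are prescribed by Bayes' rule and form a three-dimensional family, and their span is not evidently an algebra.

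Several tools are borrowed. Arguing by an annihilating measure follows Cybenko (1989), and differentiating in a parameter follows Leshno et al. (1993). Log-concavity was used for filter stability by Stannat (2005). Analyticity is deduced from contraction in the manner of Ruelle (1979); see also Han and Marcus (2006). We also use Mayer's graph expansion (Ruelle, 1969) and Le Cam's two-point method (Tsybakov, 2009). The main new step is Lemma 3, which isolates one monomial in the data from an infinite sum of lognormal moments. Its use of one very large exponent resembles the reference beam in holography.

Section 2 defines the model and the algorithm, Section 3 contains the theorems, and Section 4 gives examples. Lemmas are proved in the Appendix.

## 2. Definitions and Algorithms

### 2.1. General Notation

A *record* $w=(u_1,\dots,u_t)$ lists squared observations, most recent first. Fix $U\in(0,\infty)$, put $\mathsf W_t=[0,U]^t$, and let $\mathsf W$ be the disjoint union of the $\mathsf W_t$ over $0\le t\le\infty$. Padding finite records with $-1$ makes $\mathsf W$ a compact subset of $[-1,U]^{\mathbb N}$, in which finite records are dense.

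A *fading-memory rule* is an element of $C(\mathsf W)$, which carries the supremum norm. The zero record of length $t$ is $0^t$. Positive constants $c,C$ may change from line to line.

### 2.2. The Stochastic Volatility Model

The model of Taylor (1982) is

$$x_t=\phi x_{t-1}+\sigma\xi_t,\qquad y_t=\beta e^{x_t/2}\zeta_t,$$

with independent standard Gaussian noises and a stationary state process. The parameter is $\theta=(\phi,\beta,\sigma)\in\Theta=(0,1)\times(0,\infty)^2$. We often use the coordinates $(\phi,v,b)$, where

$$v=\frac{\sigma^2}{1-\phi^2},\qquad b=\frac1{2\beta^2}.$$

As a function of the state, the density of an observation with square $u$ is proportional to the log-concave function

$$g_u(x)=\exp(-x/2-bue^{-x}).$$

### 2.3. Quantities of Interest

Given a finite record $w$, let $X_j$ be the state behind $u_j$ and let $X_0$ be the next state. Conditionally on $w$, the vector $X_{0:t}$ has the centered Gaussian law with covariance $v\phi^{|i-j|}$, reweighted by $\prod_{j=1}^t g_{u_j}(X_j)$. Let $p_w$ be the resulting law of $X_0$. For $r\ge1$, define

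$$H^r_\theta(w)=\int e^{rx}p_w(dx),\qquad m^r_\theta(w)=(2r-1)!!\,\beta^{2r}H^r_\theta(w).$$

Then $m^r_\theta$ is the forecast of $y_{t+1}^{2r}$; odd moments vanish. The definition of $H^r_\theta$ also makes sense at $b=0$. A Gaussian calculation gives

$$H_\theta^r(0^t)=\exp\Big\{\frac v2\Big(r^2-r\sum_{j=1}^t\phi^j\Big)\Big\}.\tag{2}$$

For observed data, write $w_t=(y_t^2,\dots,y_1^2)$, and let $w_t^U$ be this record with each entry clipped at $U$. We compare

$$M^r_t=\mathbb E[y_{t+1}^{2r}\mid w_t]\qquad\text{and}\qquad S^r_t=\sum_{i=1}^{N_\theta}a_i\,m^r_{\theta^i}(w^U_t),\qquad 1\le r\le R.$$

Under the *Bayesian law*, $\theta$ is drawn from a prior $\pi$ and the data are drawn from the model. In that case $M_t^r$ is the posterior predictive moment, because the signs of the observations carry no information.

### 2.4. Averaging Particle Filters With Fixed Weights

The following variant of Brown's algorithm has bounded cost per observation. Its restarts serve only to control Monte Carlo error uniformly in time.

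> **Algorithm 1.** Inputs: $U$, $s$, $N_X$ and $(\theta^i,a_i)_{i\le N_\theta}$. For $t=1,2,\dots$:
>
> 1. If $s$ divides $t-1$, start a new bootstrap filter with $N_X$ particles at each $\theta^i$.
> 2. Discard filters that have already processed $2s$ observations. Update the others with $\min(y_t^2,U)$.
> 3. At each $\theta^i$, take the oldest filter's estimate $\hat m^r_i$ of the forecast of $y_{t+1}^{2r}$.
> 4. Return $\hat S^r_t=\sum_i a_i\hat m_i^r$.

## 3. Theoretical Results

### 3.1. Assumptions and Definitions

Assumption 1 describes how the swarm is drawn, and Assumption 2 describes the data. Assumption 3 is needed only for the lower bound.

**Assumption 1.** The parameters $\theta^1,\theta^2,\dots$ are drawn independently, of each other and of the data, from a distribution $\rho$ with a Lebesgue density on $\Theta$.

**Assumption 2.** The data are strictly stationary, with $\mathbb E y_1^{4R}<\infty$.

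**Assumption 3.** The data follow the Bayesian law. For some $\bar\phi<1$ and $\bar B<\infty$, the prior is concentrated on

$$\Theta_0=\{\theta\in\Theta:\ \phi\le\bar\phi,\ \beta\le\bar B,\ \sigma\le\bar B\},$$

and it has a density that is bounded away from zero on some open set.

Derivatives of $H^r_\theta$ in $b$ will be indexed by diagrams. For sequences indexed by lags, put

$$\langle f,f'\rangle=\sum_{i,j}f_if'_j\phi^{|i-j|},\qquad \ell^t_j=\tfrac12 1(1\le j\le t),$$

and let $\delta_j$ be the unit sequence at lag $j$. A *diagram of order* $n\ge1$ consists of:

- an index $r\in\{1,\dots,R\}$ and a length $1\le t\le\infty$;
- finite lags $j_1,\dots,j_{n+r}\in[1,t]$, together with $j_0=0$;
- a partition $\mathcal P$ of $\{0,\dots,n+r\}$.

Assign charges $\omega_0=-r$ and $\omega_i=1$ for $i\ge1$, so that the total charge is $n$. A block $B$ has charge vector $k^B=\sum_{i\in B}\omega_i\delta_{j_i}$. The *exponent* of the diagram is

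$$q(\phi)=\sum_{B\in\mathcal P}\Big(\tfrac12\langle k^B,k^B\rangle+\langle k^B,\ell^t\rangle\Big).$$

This is a power series in $\phi$. Its coefficients lie in $\frac12\mathbb Z$ and are bounded in terms of $n$ and $R$ alone. For a smooth function $\chi$, and fixed $r$, $t$ and $\mathbf j=(j_1,\dots,j_{n+r})$, define

$$\kappa^{r,t}_{\mathbf j}(\chi)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\;\chi(q(\phi)).$$

### 3.2. Expansions for Individual Filters

Lemma 1 lets us move from the support of $\rho$ to the boundary $b=0$. Lemma 2 describes the filter there, and Lemma 3 separates one term of that description from all others.

**Lemma 1.** *Each $H^r_\theta$ extends to an element of $C(\mathsf W)$. The map $\theta\mapsto H^r_\theta\in C(\mathsf W)$ is real-analytic on $\Theta$. For fixed $(\phi,v)$, it is infinitely differentiable in $b\in[0,\infty)$.*

**Lemma 2.** *Fix $n$, $R$ and $\phi$. There are constants $C,L$ and a compact interval $I$, containing the exponents of all diagrams of order $n$, such that*

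$$|\kappa^{r,t}_{\mathbf j}(\chi)|\le C\|\chi\|_{C^L(I)}\,\phi^{\max_i j_i}.\tag{3}$$

*For $w\in\mathsf W_t$ with $t\le\infty$, and $\chi_v(z)=e^{vz}$,*

$$\partial_b^{\,n+r}H^r_\theta(w)\big|_{b=0}=(-1)^{n+r}\sum_{\mathbf j}u_{j_1}\cdots u_{j_{n+r}}\,\kappa^{r,t}_{\mathbf j}(\chi_v).\tag{4}$$

**Lemma 3.** *Fix $r\le R$, $d\ge1$ and integers $k_1,\dots,k_{d-1}\ge0$. For an integer $K$ and $d\le t\le\infty$, put*

$$k=-r\delta_0+\sum_{1\le j<d}k_j\delta_j+K\delta_d,\qquad n=\sum_{j\ge0} k_j,\qquad q^*=\tfrac12\langle k,k\rangle+\langle k,\ell^t\rangle .$$

*If $K$ is large enough, there are $\phi\in(0,1)$ and $\eta>0$ with the following property. Consider any diagram of order $n$, assumed to have infinite length if $t=\infty$. If $|q(\phi)-q^*(\phi)|<\eta$, then the diagram has length $t$ and a single block, whose charge vector is $k$.*

### 3.3. Universality of the Particle Swarm Filter

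By Lemma 1, every swarm of exact filters with fixed weights is a fading-memory rule. Theorem 4 shows that this is the only restriction.

**Theorem 4.** *Under Assumption 1, the following holds almost surely. For all $U$, $R$, $G_1,\dots,G_R\in C(\mathsf W)$ and $\epsilon>0$, there are $N_\theta$ and real weights with $\sum_i a_i=1$ such that*

$$\max_{r\le R}\ \sup_{w\in\mathsf W}\Big|\sum_{i=1}^{N_\theta}a_i\,m^r_{\theta^i}(w)-G_r(w)\Big|<\epsilon .$$

*Proof of Theorem 4.* Almost surely, the $\theta^i$ are dense in the support of $\rho$, which has positive Lebesgue measure. Work on this event. It suffices to show that the vectors $(1,m^1_{\theta^i},\dots,m^R_{\theta^i})$ span a dense subspace of $\mathbb R\times C(\mathsf W)^R$. One then approximates $(1,G_1,\dots,G_R)$ and divides the weights by their sum.

Take a continuous linear functional that annihilates these vectors. After absorbing constants, it is given by a number $c_0$ and finite signed measures $\mu^1,\dots,\mu^R$ on $\mathsf W$ such that

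$$c_0+\sum_{r=1}^R b^{-r}\mu^r(H^r_\theta)=0\tag{5}$$

at every $\theta^i$. By Lemma 1 the left side is analytic, so (5) holds throughout $\Theta$. By the Hahn–Banach theorem, we must show that $c_0$ and all the $\mu^r$ vanish.

*Step 1: replacing the exponential by any smooth function.* Fix $n\ge1$ and $\phi$, and define

$$\Lambda(\chi)=\sum_{r=1}^R\frac{(-1)^{n+r}}{(n+r)!}\sum_{1\le t\le\infty}\int_{\mathsf W_t}\sum_{\mathbf j}u_{j_1}\cdots u_{j_{n+r}}\,\kappa^{r,t}_{\mathbf j}(\chi)\,\mu^r(dw).$$

By (3), $\Lambda$ is a continuous functional on $C^L(I)$. Multiply (5) by $b^R$ and take the Taylor coefficient of order $R+n$ at $b=0$. By (4), this gives $\Lambda(\chi_v)=0$ for every $v>0$.

The function $v\mapsto\Lambda(\chi_v)$ is entire, so its derivatives at zero vanish. Thus $\Lambda$ annihilates all polynomials. These are dense in $C^L(I)$, so $\Lambda=0$ for every $n$ and $\phi$.

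*Step 2: finite records.* Let $d\le t<\infty$, and take $k,n,\phi,\eta$ from Lemma 3. Choose $\chi$ equal to one at $q^*(\phi)$ and zero at distance $\eta$ or more from it. Only the diagrams described in Lemma 3 contribute to $\Lambda(\chi)$, and they all contribute the same amount. Hence

$$\int_{\mathsf W_t}u_1^{k_1}\cdots u_{d-1}^{k_{d-1}}u_d^K\,\mu^r(dw)=0\tag{6}$$

for all large $K$. A signed measure on $[0,U]$ whose high moments all vanish is concentrated at zero. Applying this to the $u_d$-marginal of $\prod_{j<d}u_j^{k_j}\mu^r$ on $\mathsf W_t$ extends (6) to every $K\ge1$.

So the restriction of $\mu^r$ to $\mathsf W_t$ annihilates every nonconstant monomial. By the Stone–Weierstrass theorem, it is a point mass at $0^t$, of some size $c_{r,t}$. This is trivially true for $t=0$ as well.

*Step 3: infinite records.* Zero records contribute nothing to $\Lambda$, so only diagrams of infinite length remain. Repeating Step 2 with $t=\infty$ shows that the restriction of $\mu^r$ to $\mathsf W_\infty$ is a point mass $c_{r,\infty}$ at $0^\infty$.

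*Step 4: zero records.* Now $\mu^r(H^r_\theta)=\sum_{t\le\infty}c_{r,t}H^r_\theta(0^t)$, which does not depend on $b$. Comparing powers of $b$ in (5) shows that $c_0$ and each of these sums vanish. By (2), for fixed $\phi$, each sum is the Laplace transform in $v$ of a finite signed measure with bounded support. Its atoms are at distinct points and have sizes $c_{r,t}$. Therefore every $c_{r,t}$ is zero. ∎

### 3.4. Approximating Posterior Predictive Moments Uniformly in Time

The Bayesian law is stationary, although not ergodic. The next theorem therefore covers every prior under which $\mathbb Ey_1^{4R}<\infty$. Expectations are taken with the $\theta^i$ held fixed.

**Theorem 5.** *Under Assumptions 1 and 2, almost surely, for every $\epsilon>0$ there are $U$, $N_\theta$ and weights summing to one, none depending on the observations, such that*

$$\max_{r\le R}\ \sup_{t\ge0}\ \mathbb E\,(S^r_t-M^r_t)^2<\epsilon .$$

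*If $\mathbb P(y_1=0)=0$, they can be chosen together with $s$ so that, for all large $N_X$, Algorithm 1 satisfies*

$$\max_{r\le R}\ \sup_{t\ge1}\ \mathbb P\big(|\hat S^r_t-M^r_t|>\epsilon\big)<\epsilon .$$

*Proof of Theorem 5.* Extend the data to a two-sided stationary process, and fix $\delta>0$. The martingale $\mathbb E[y_0^{2r}\mid y_{-1}^2,\dots,y_{-t}^2]$ converges in $L^2$. By stationarity, there is an $s$ such that, for all $t\ge s$ and $r\le R$, conditioning on only the last $s$ squares changes $M^r_t$ by less than $\delta$ in $L^2$.

For each $t\le s$, choose a bounded continuous function $G_{r,t}$ on $[0,\infty)^t$ with $\|G_{r,t}(w_t)-M^r_t\|_2<\delta$. By dominated convergence, for large $U$, clipping changes each of these finitely many variables by less than $\delta$ in $L^2$. For $w\in\mathsf W_t$, put

$$G_r(w)=G_{r,t\wedge s}(u_1,\dots,u_{t\wedge s}).$$

Then $G_r\in C(\mathsf W)$ and $\|G_r(w^U_t)-M^r_t\|_2<3\delta$ for all $t$. Theorem 4, with tolerance $\delta$, gives $\|S^r_t-M^r_t\|_2<4\delta$.

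In Algorithm 1, the filters read at time $t$ have seen between $t\wedge s$ and $2s$ of the latest observations. This truncation leaves $G_r$ unchanged, so their exact combined target is also within $4\delta$ of $M_t^r$ in $L^2$.

On a fixed finite record, a bootstrap filter with positive bounded weight functions converges in probability for every test function integrable under the filter (Cappé et al., 2005, Chapter 9; Brown, 2020, Theorem 3). This applies because $g_u$ is bounded for $u>0$. By stationarity, the Monte Carlo error of $\hat S^r_t$ has one of at most $2s$ distributions as $t$ varies. It therefore tends to zero in probability uniformly in $t$. Taking $\delta$ small and using Chebyshev's inequality completes the proof. ∎

### 3.5. A Lower Bound for the Weights

Each filter forgets old observations exponentially fast, whereas the posterior does not. Lemma 6 quantifies this forgetting without any bound on the data.

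**Lemma 6.** *For $w\in[0,\infty)^t$, let $D_j=u_j\,\partial_{u_j}\log H^1_\theta(w)$. Then*

$$0\le D_j\le e^{v/(1-\phi)}\,b\,u_j,\qquad \sum_{j=1}^t\phi^{-j}D_j\le1 .$$

**Theorem 7.** *Under Assumption 3, there is a $c>0$ such that, for every finite signed measure $\nu$ on $\Theta_0$ and every $U\in(0,\infty]$,*

$$\liminf_{t\to\infty}\ \mathbb E\Big(\int m^1_\theta(w^U_t)\,\nu(d\theta)-M^1_t\Big)^2\ \ge\ \frac{c}{\log(2+\|\nu\|)},$$

*where $\|\nu\|=|\nu|(\Theta_0)$. In particular, a swarm in $\Theta_0$ with mean squared error at most $\epsilon$ at all times has $\sum_i|a_i|\ge e^{c/\epsilon}-2$.*

*Proof of Theorem 7.* Drop the superscript $1$, and put $\alpha=1-\bar\phi$ and $\lambda=\bar\phi^{\,1-\alpha}<1$. Constants depend only on $\Theta_0$ and $\pi$. The function $H_\theta$ depends on $b$ only through the products $bu_j$, so Lemma 6 gives

$$\frac{\partial\log m_\theta(w)}{\partial\log\beta^2}=1-\sum_jD_j\ge\alpha.\tag{7}$$

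*Step 1: the swarm nearly depends on a finite window.* At $\beta=\bar B$ we have $D_j\le\min(Cu_j,\bar\phi^j)$. Integrate $D_j/u_j$ from the zero record, using $D_j\le(Cu_j\bar\phi^j)^{1/2}$ for $u_j\le1$ and $D_j\le\bar\phi^j$ otherwise. With (2), this gives

$$m_\theta(w)\le C\,\Gamma(w),\qquad \Gamma(w)=\prod_j(1+u_j)^{\bar\phi^j}.$$

By (7), it follows that $m_\theta(w)\le C\beta^{2\alpha}\Gamma(w)$ throughout $\Theta_0$.

Let $w^{[s]}$ be $w$ with all entries beyond lag $s$ set to zero. Since $D_j\le C\lambda^j(bu_j)^\alpha$,

$$0\le m_\theta(w)-m_\theta(w^{[s]})\le m_\theta(w)\log\frac{m_\theta(w)}{m_\theta(w^{[s]})}\le C\,\Gamma(w)\sum_{j>s}\lambda^ju_j^\alpha.\tag{8}$$

The last bound does not involve $\theta$, and clipping can only decrease it. The observations have moments of all orders. By the weighted arithmetic–geometric mean inequality, so does $\Gamma(w_t)$, uniformly in $t$. Thus the bound in (8), evaluated at $w_t$, has $L^2$ norm at most $C\lambda^s$.

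Consequently, for $t\ge s$, the swarm's forecast is within $C\|\nu\|\lambda^s$ in $L^2$ of some function $G$ of the last $s$ observations.

*Step 2: the posterior predictive learns the parameter.* From now on, $\theta$ is the random parameter generating the data. The mean of $\log y_t^2$ determines $\beta$, and its autocovariances at lags one and two are $v\phi$ and $v\phi^2$. By the ergodic theorem, $\theta$ is a function of the infinite past of the squares.

Stationarity and martingale convergence now give $\|M_t-m_\theta(w_t)\|_2\to0$. By (8),

$$\limsup_{t\to\infty}\|M_t-m_\theta(w_t^{[s]})\|_2\le C\lambda^s .$$

*Step 3: a finite window does not.* Let $\theta'$ be $\theta$ with $\log\beta^2$ increased by $\delta=s^{-1/2}$. Revealing the states shows that the Kullback–Leibler divergence between the two laws of $s$ consecutive observations is at most $s(\delta+e^{-\delta}-1)/2\le1/4$. Their total variation distance is therefore below $1/2$.

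Let $\theta,\theta'$ lie in a compact ball on which the prior density is bounded below. There $m_\theta(w)\ge m_\theta(0^t)\ge c$, so (7) gives $m_{\theta'}(w)-m_\theta(w)\ge c\delta$ for every record. Integrating against the minimum of the two data densities yields

$$\mathbb E_\theta\big(G-m_\theta(w_t^{[s]})\big)^2+\mathbb E_{\theta'}\big(G-m_{\theta'}(w_t^{[s]})\big)^2\ge c/s .$$

Integrating over $\theta$ in a smaller ball gives $\|G-m_\theta(w_t^{[s]})\|_2\ge cs^{-1/2}$ for all large $s$.

Combining the three steps, the lower limit of the root mean squared error is at least $cs^{-1/2}-C(1+\|\nu\|)\lambda^s$. Choose $s=\lceil C'\log(2+\|\nu\|)\rceil$ with $C'$ sufficiently large. ∎

## 4. Examples

Brown's experiment takes $\rho=\pi$ uniform on $[.5,.99]\times(0,1]\times[.5,2]$, with equal weights. Under the Bayesian law, Assumptions 1–3 all hold. By Theorem 7, the exact target of that swarm stays a positive distance from the posterior predictive second moment. No other probability weights on this box remove the gap. By Theorem 5, sufficiently many draws from the same box, with clipped inputs and fixed signed weights, make it arbitrarily small.

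Theorem 5 requires no relationship between $\rho$ and the data. Every filter may have $\phi\in[.50,.51]$ while the data have $\phi=.99$. The data may also come from a GARCH or long-memory volatility model satisfying Assumption 2.

The conclusion does not extend to all state-space models. In a linear Gaussian model each forecast mean is affine in the data, and so is any fixed combination. Now give equal prior mass to two centered stationary Gaussian models with different variances and different lag-one correlations. Then $\mathbb E[y_2\mid y_1]$ is $y_1$ times a nonconstant function of $y_1^2$. No fixed weights can approximate it, even at $t=1$.

## 5. Conclusion

In the stochastic volatility model, a swarm does not have to update its weights to approximate posterior predictive moments at all times. Fixed signed weights reach every fading-memory rule. The price is cancellation: weights with absolute sum $V$ do no better, in order of error, than learning from $\log(2+V)$ observations.

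These results describe what a swarm can represent, and Theorem 7 is a reason not to expect a practical method from them. The proof gives no upper bound on the number of filters or on the weights. Whether $e^{C/\epsilon}$ suffices, and whether entire predictive densities can be matched, are not settled here.

## Appendix

### A.1. Consequences of Log-Concavity

In this subsection and the next, time runs forward. Let $Z_0,\dots,Z_s$ be the state chain, with its law reweighted by $\prod_{i<s}g_{u_i}(Z_i)$, where $b,u_i\ge0$. It starts either from the stationary law, in which case $Z_s$ has a law $p_w$, or from a point $x$, in which case we write $Z^x$.

We use two published facts. Marginals of log-concave functions are log-concave (Prékopa, 1973). Reweighting a Gaussian law by a log-concave function does not increase the variance of any coordinate (Brascamp and Lieb, 1976).

**(F1)** Applying the variance bound to every exponential tilt gives $\mathbb Ee^{a(Z_i-\mathbb EZ_i)}\le e^{a^2v/2}$ for all real $a$. Hence $\mathbb Ee^{a(Z_i-\mathbb EZ_i)^2}\le(1-2av)^{-1/2}$ for $0\le a<1/(2v)$.

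**(F2)** Suppose the start is stationary or at $x=0$. Before reweighting, the chain is centered with covariance $0\le\Sigma_{ij}\le v\phi^{|i-j|}$. Gaussian integration by parts gives

$$\mathbb EZ_i=\sum_{j<s}\Sigma_{ij}\big(-\tfrac12+bu_j\,\mathbb Ee^{-Z_j}\big).\tag{9}$$

So $\mathbb EZ_i\ge-\frac v2\frac{1+\phi}{1-\phi}$, and (F1) gives $\mathbb Ee^{-Z_i}\le e^{v/(1-\phi)}$. If all $u_j\le U$, substituting this in (9) gives $|\mathbb EZ_i|\le C$, uniformly in the record and its length.

**(F3)** The reweighted chain is Markov. Each transition is $\mathcal N(\phi z,\sigma^2)$, reweighted by a log-concave function that does not depend on $z$. It has monotone likelihood ratio in $z$, so it is stochastically increasing. The derivative of its mean is $\phi\sigma^{-2}$ times its variance, which lies in $[0,\phi]$. The quantile coupling of $Z^x$ and $Z^0$ is therefore ordered and satisfies $\mathbb E|Z^x_i-Z^0_i|\le\phi^i|x|$.

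### A.2. Regularity of Individual Filters

*Proof of Lemma 1.* Fix $(\phi,v,b)$ with $b\ge0$, and put $\gamma=1/(10v)$. Let $\mathcal B$ be the Banach space of signed measures with finite norm $\|\mu\|=\int e^{\gamma x^2}|\mu|(dx)$. Let $F$ be the state transition kernel, and put $T_u(x,dx')=g_u(x)F(x,dx')$. Then

$$p_\emptyset=\mathcal N(0,v),\qquad p_{(u,w)}=\frac{p_wT_u}{p_wT_u1}.\tag{10}$$

By (F1) and (F2), the $p_w$ are bounded in $\mathcal B$. They are therefore tight, and the denominators in (10) are bounded away from zero.

*Dependence of one step on the parameter.* The quadratic form

$$\frac{(x'-\phi x)^2}{2\sigma^2}-\gamma x'^2+\gamma x^2$$

is positive definite: its $x^2$ coefficient is positive and its determinant is $\gamma(\frac1{2v}-\gamma)>0$. For some $c>0$, the transition density therefore satisfies

$$e^{-\gamma x^2}|F(x,x')|e^{\gamma x'^2}\le Ce^{-c(x^2+x'^2)},\tag{11}$$

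and this persists for nearby complex $(\phi,v)$. Also $|\partial_b^ng_u(x)|\le U^ne^{(n+1)|x|}$ when $\operatorname{Re}b\ge0$. It follows that $T_u$, as an operator on $\mathcal B$, is analytic in the parameter for $b>0$ and smooth in $b\ge0$, uniformly in $u\le U$. The initial law is analytic too.

*Forgetting.* Let $T$ be a product of $s$ of these kernels, and put $h=T1$ and $\bar T(x,\cdot)=T(x,\cdot)/h(x)$. By (11), there is a $\gamma'\in(0,\gamma)$ such that $|f|\le e^{\gamma x^2}$ implies $|Ff|+|(Ff)'|\le Ce^{\gamma'x^2}$. For such $f$,

$$|Ff(z)-Ff(z')|\le C|z-z'|^{1/2}\big(e^{\gamma'z^2}+e^{\gamma'z'^2}\big).$$

Take $s$ so large that $\phi^{s-1}\le1/2$. By (F2) and (F3), $Z=Z^x_{s-1}$ satisfies $Z^2\le2(Z-\mathbb EZ)^2+x^2+C$. Since $4\gamma'<1/(2v)$, (F1) gives $\mathbb Ee^{2\gamma'Z^2}\le Ce^{2\gamma'x^2}$. As $\bar T(x,f)=\mathbb E\,Ff(Z^x_{s-1})$, the coupling (F3) and the Cauchy–Schwarz inequality give

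$$\|\bar T(x,\cdot)-\bar T(0,\cdot)\|\le C\phi^{s/2}|x|^{1/2}e^{\gamma'x^2}.\tag{12}$$

The function $h$ is log-concave. If $T_u$ is the first factor of $T$, then

$$(\log h)'(x)=-\tfrac12+bue^{-x}+\phi\sigma^{-2}(\mathbb EZ^x_1-\phi x).$$

This is bounded on compact sets, uniformly in $T$. Concavity gives $h(x)\le h(0)e^{C|x|}$, and tightness gives $p_w(h)\ge c\,h(0)$. Hence

$$h(x)/p_w(h)\le Ce^{C|x|}.\tag{13}$$

Put $\Psi(p)=pT/p(h)$. Its derivative is

$$D\Psi(p)\mu=\int\mu(dx)\,\frac{h(x)}{p(h)}\,\big[\bar T(x,\cdot)-\Psi(p)\big].$$

Since $\gamma'<\gamma$, (12) and (13) yield

$$\|\Psi(p_w)-\bar T(0,\cdot)\|\le C\phi^{s/2},\qquad\|D\Psi(p_w)\|\le C\phi^{s/2}.\tag{14}$$

By the first bound, truncating a finite record to its $s$ most recent entries changes $H^r_\theta$ by at most $C\phi^{s/2}$. The truncated functions are continuous on $\mathsf W$, so $H^r_\theta$ has a continuous extension.

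*Dependence of the whole filter on the parameter.* Regard (10) as a fixed-point equation $p=\Phi_\theta(p)$ in the Banach space of bounded $\mathcal B$-valued families indexed by finite records. Near the solution, $\Phi$ is composed of bounded bilinear operations and division by quantities bounded away from zero. It thus inherits the regularity of $T_u$.

The $s$th power of $D_p\Phi$ is zero at records shorter than $s$, and is given by some $D\Psi(p_w)$ at all others. By (14) its norm tends to zero, so $\mathrm{Id}-D_p\Phi$ is invertible. The implicit function theorem gives an analytic solution when $b>0$. At $b=0$ it gives a $C^n$ solution for each $n$, after extending $T_u$ to $b<0$ by its Taylor polynomial of degree $n$. This solution is the filter, because (10) determines it recursively.

Finally, integration of $e^{rx}$ is bounded on $\mathcal B$, and $C(\mathsf W)$ is a closed subspace of the bounded functions on finite records. ∎

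*Proof of Lemma 6.* Return to the lag indexing of Section 2.3. Let $\mathbb E$ denote expectation given $w$ and $\theta$, and let $\mathbb E^*$ denote its tilt by $e^{X_0}$. Differentiation gives

$$D_j=bu_j\big(\mathbb Ee^{-X_j}-\mathbb E^*e^{-X_j}\big).$$

By (F3), $\mathbb E[e^{X_0}\mid X_j]$ is nondecreasing in $X_j$, so the tilt makes $X_j$ stochastically larger. Thus $D_j\ge0$, and the upper bound on $D_j$ follows from (F2). Integration by parts as in (9), for the oldest state and under both laws, gives

$$0\le\mathbb E^*X_t-\mathbb EX_t=v\phi^t-\sum_{j=1}^tv\phi^{t-j}D_j .$$

Divide by $v\phi^t$. ∎

### A.3. The Diagram Expansion

*Proof of Lemma 2.* Let $\tilde{\mathbb E}$ refer to the Gaussian sequence with covariance $v\phi^{|i-j|}$ and means $-v\langle\delta_j,\ell^t\rangle$. For finite $t$, this is the conditional law at $b=0$. Put $V_i=e^{-\omega_iX_{j_i}}$. Then

$$\tilde{\mathbb E}\prod_{i\in B}V_i=\exp\big\{v\big(\tfrac12\langle k^B,k^B\rangle+\langle k^B,\ell^t\rangle\big)\big\},$$

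so $\kappa^{r,t}_{\mathbf j}(\chi_v)$ is the joint cumulant of $V_0,\dots,V_{n+r}$. The same moment equals

$$\prod_{i\in B}\tilde{\mathbb E}V_i\prod_{\{i,l\}\subset B}\big(1+(e^{vz_{il}}-1)\big),\qquad z_{il}=\omega_i\omega_l\phi^{|j_i-j_l|}.$$

Expand this as a sum over graphs on $B$, and group the graphs by connected components. The moment–cumulant relation identifies the cumulant with the sum over connected graphs $\mathcal G$ on $\{0,\dots,n+r\}$. Let $q^\circ$ be the exponent of the partition into singletons, and write $\Delta_z\chi=\chi(\cdot+z)-\chi$. We obtain

$$\kappa^{r,t}_{\mathbf j}(\chi)=\sum_{\mathcal G}\Big(\prod_{\{i,l\}\in\mathcal G}\Delta_{z_{il}}\Big)\chi\,(q^\circ)\tag{15}$$

for every $\chi=\chi_v$. Each side integrates $\chi$ against a finitely supported measure that does not depend on $v$, so (15) holds for all $\chi$.

All evaluation points lie in a fixed compact interval $I$. With $L=\binom{n+R+1}2$, each summand is at most $C\|\chi\|_{C^L(I)}\prod_{\mathcal G}\phi^{|j_i-j_l|}$ in absolute value. Since $\mathcal G$ is connected and $j_0=0$, this product is at most $\phi^{\max_i j_i}$. That proves (3).

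For finite $t$, we have $H^r_\theta=\tilde{\mathbb E}[V_0e^{-bA}]/\tilde{\mathbb E}[e^{-bA}]$ with $A=\sum_ju_je^{-X_j}$. Its derivative of order $n+r$ at zero is $(-1)^{n+r}$ times the joint cumulant of $V_0$ and $n+r$ copies of $A$. Multilinearity gives (4). For $t=\infty$, pass to the limit along truncated records, using Lemma 1 on the left and dominated convergence with (3) on the right. ∎

*Proof of Lemma 3.* Put $P=t+1$ if $t$ is finite, and $P=d$ otherwise. Call an admissible diagram a *candidate* if its exponent agrees with $q^*$ in the coefficients of $\phi^0,\dots,\phi^P$. We show that there are finitely many candidates, and that a candidate with $q\equiv q^*$ has the asserted form. Below, $O(1)$ depends only on $R$ and $k_1,\dots,k_{d-1}$, and sequences vanish at negative lags.

*Locating the large entry.* Take a candidate with index $r'$ and length $t'$. Its constant coefficient is

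$$\tfrac12\sum_{B,j}(k^B_j)^2+\tfrac12(n+r').$$

So the positive entries $k^B_j$ have sum $K+O(1)$ and sum of squares $K^2+O(1)$. The largest is then at least $K-O(1)$, and the others sum to $O(1)$. Its square is therefore $K^2+O(1)$, so for large $K$ it equals $K$.

Say it occurs in block $B'$ at lag $d'$. Put

$$k'=k^{B'},\qquad f'=k'-K\delta_{d'}+\ell^{t'},\qquad f=k-K\delta_d+\ell^t .$$

For $p\ge1$, the coefficient of $\phi^p$ in $q$ is $K(f'_{d'+p}+f'_{d'-p})+O(1)$, uniformly in $p$ and $t'$. The corresponding formula holds for $q^*$. As $f$ and $f'$ take values in $\frac12\mathbb Z$, for large $K$ equality of these coefficients forces

$$f'_{d'+p}+f'_{d'-p}=f_{d+p}+f_{d-p}.\tag{16}$$

Thus (16) holds for $1\le p\le P$, and for all $p\ge1$ if $q\equiv q^*$. At $p=d$, its right side is at most $\frac12-r<0$. Only the entry of $f'$ at lag zero can be negative. Hence $d'=d$ and $0\in B'$.

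*Finite $t$.* At $p=t+1$, (16) gives $f'_{d+t+1}=0$, so $t'\le d+t$. There are therefore finitely many candidates.

Suppose $q\equiv q^*$, and let $J\ge0$ be the total charge outside $B'$. Summing (16) over $p$, and using $f_d=f'_d=\frac12$, gives $t'=t+2J$. Evaluating the polynomials at $\phi=1$,

$$q(1)\ge\tfrac12(n-J)^2+\tfrac12nt'=q^*(1)+\tfrac12J^2 .$$

So $J=0$, $t'=t$, and there is a single block. Now

$$2q+\langle\ell^t,\ell^t\rangle=\langle K\delta_d+f',K\delta_d+f'\rangle,$$

and likewise for $q^*$ and $f$. Together with (16), this gives $\langle f',f'\rangle\equiv\langle f,f\rangle$.

Define Laurent polynomials $A(z)=\sum_jf_jz^{j-d}$ and $A_1(z)=\sum_jf'_jz^{j-d}$, and let a bar denote the substitution $z\mapsto1/z$. We have shown that $A_1+\bar A_1=A+\bar A$ and $A_1\bar A_1=A\bar A$. Hence

$$(A_1-A)(A_1-\bar A)=0 .$$

The alternative $A_1=\bar A$ would give $f'_{2d}=f_0<0$, which is impossible. So $A_1=A$ and $k'=k$.

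*Infinite $t$.* Here $t'=\infty$ by assumption, so (16) reads

$$k'_{d+p}+k'_{d-p}=k_{d-p},\qquad1\le p\le d.\tag{17}$$

Summing shows that lags $0,\dots,2d$ of block $B'$ already carry the total charge $n$. Any remaining charges would be positive, so there are none. The diagram has one block and all its lags are at most $2d$, which leaves finitely many candidates.

For $j\ge0$,

$$2\langle\delta_j,\ell^\infty\rangle=\frac\phi{1-\phi}+\sum_{0\le i<j}\phi^i .$$

Since $k$ and $k'$ have equal total charge, $q-q^*$ is a polynomial. By (17), its value at $\phi=1$ is

$$\tfrac12\sum_jj(k'_j-k_j)=\sum_{p=1}^dp\,k'_{d+p}.$$

If $q\equiv q^*$, all these nonnegative terms vanish, and (17) gives $k'=k$.

*Choice of $\phi$.* All exponents of order $n$ have coefficients in $\frac12\mathbb Z$, with a common bound $M$. For small $\phi$, every admissible diagram that is not a candidate satisfies

$$|q(\phi)-q^*(\phi)|\ge\phi^P\Big(\frac12-\frac{2M\phi}{1-\phi}\Big)\ge\frac{\phi^P}4 .$$

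Choose such a $\phi$ that also avoids the roots of the finitely many nonzero polynomials $q-q^*$ arising from candidates. Any sufficiently small $\eta$ then has the required property. ∎

## References

Boyd, S., Chua, L. O. (1985). Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.* 32.

Brascamp, H. J., Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Brown, T. R. (2020). Approximating posterior predictive distributions by averaging output from many particle filters. arXiv:2006.15396.

Cappé, O., Moulines, E., Rydén, T. (2005). *Inference in Hidden Markov Models.* Springer.

Chopin, N., Jacob, P. E., Papaspiliopoulos, O. (2013). SMC$^2$: an efficient algorithm for sequential analysis of state space models. *J. R. Stat. Soc. B* 75.

Crisan, D., Míguez, J. (2018). Nested particle filters for online parameter estimation in discrete-time state-space Markov models. *Bernoulli* 24.

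Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems* 2.

Geweke, J., Amisano, G. (2011). Optimal prediction pools. *J. Econometrics* 164.

Granger, C. W. J., Ramanathan, R. (1984). Improved methods of combining forecasts. *J. Forecasting* 3.

Grigoryeva, L., Ortega, J.-P. (2018a). Universal discrete-time reservoir computers with stochastic inputs and linear readouts using non-homogeneous state-affine systems. *J. Mach. Learn. Res.* 19.

Grigoryeva, L., Ortega, J.-P. (2018b). Echo state networks are universal. *Neural Networks* 108.

Han, G., Marcus, B. (2006). Analyticity of entropy rate of hidden Markov chains. *IEEE Trans. Inf. Theory* 52.

Leshno, M., Lin, V. Y., Pinkus, A., Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6.

Li, B., Fong, R. S., Tiňo, P. (2024). Simple cycle reservoirs are universal. *J. Mach. Learn. Res.* 25.

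Ohn, I. (2026). Fast rates in Bayesian online learning with approximate posteriors. arXiv:2608.25706.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Ruelle, D. (1969). *Statistical Mechanics: Rigorous Results.* Benjamin.

Ruelle, D. (1979). Analyticity properties of the characteristic exponents of random matrix products. *Adv. Math.* 32.

Stannat, W. (2005). Stability of the filter equation for a time-dependent signal on $\mathbb R^d$. *Appl. Math. Optim.* 52.

Taylor, S. J. (1982). Financial returns modelled by the product of two stochastic processes. In *Time Series Analysis: Theory and Practice 1.* North-Holland.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Zou, J., Vasnev, A., Wang, W., Zhang, X. (2025). A theoretical comparison of weight constraints in forecast combination and model averaging. arXiv:2510.26456.
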